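\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\opt}{\mathsf{OPT}}

\title{Provable Convergence of Feedback Alignment\\ in Leaky ReLU Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
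Feedback alignment trains a neural network by sending errors backward through fixed random matrices. We prove that it learns linearly separable data with scalar-output leaky ReLU networks of any depth, with all layers trained and with any constant step size. Under a condition on the feedback matrices alone, it makes $O(\gamma^{-2})$ hinge-loss updates on data of margin $\gamma$, from every initialization. Under the same condition it tolerates adversarial label noise, and with the logistic loss on separable data every layer aligns with its feedback matrix. Gaussian feedback satisfies the condition when the widths decrease geometrically at a large enough ratio. For sufficiently wide networks of any shape, Gaussian feedback makes $\mathrm{poly}(1/\gamma)$ updates from any bounded initialization chosen independently of it. We know of no earlier convergence guarantee for feedback alignment in deep nonlinear networks outside the kernel regime.
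\end{abstract}

\section{Introduction}

Backpropagation sends errors through the transposes of the forward weights, a symmetry that biological circuits are not known to maintain \citep{crick}. \citet{lillicrap} found that networks still learn when these transposes are replaced by fixed random matrices, and that the forward weights turn toward the random ones during training. Their algorithm, feedback alignment (FA), does not follow the gradient of the loss. Why does it reduce the error of a deep nonlinear network? And why do the weights align?

The existing convergence theorems concern linear networks, shallow networks that stay near their initialization, or shallow networks that are aligned from the start. \citet{robertson}, who proved the last of these, leave open both convergence in deep networks and the emergence of alignment during training.

In this paper, we settle both questions for binary classification of linearly separable data by leaky ReLU networks, under the conditions on the feedback described below. Our results hold at every depth and every constant step size.
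\begin{enumerate}
\item We define a \emph{feedback margin}, which depends only on the feedback matrices and the activation. When it is positive, FA satisfies a Perceptron-type mistake bound from every initialization, with an additional term for label noise (Theorem~\ref{thm:main}).
\item Gaussian feedback has a positive margin if the network tapers. If the network is wide, a mistake bound holds without tapering, provided the initialization is independent of the feedback (Theorem~\ref{thm:gauss}). Some such hypothesis is needed: an expanding network can stall at an initialization that depends on the feedback (Proposition~\ref{prop:bad}).
\item With a positive feedback margin and the logistic loss, every layer aligns, with an explicit bound on the angle and without regularization (Theorem~\ref{thm:align}).
\end{enumerate}

Our starting point is the analysis of SGD by \citet{frei}, which builds on \citet{brutzkus}. They consider one hidden layer with \emph{frozen} output weights. Since the slope of the activation lies in $[\alpha,1]$, the hidden weights gain correlation with a fixed rank-one matrix in proportion to the accumulated error, whatever the activation pattern. Homogeneity bounds the norm of the weights, and so the accumulated error must be small. The correlation argument uses the frozen weights only in the backward pass, and in FA the backward pass is frozen by definition. We show that the norm argument also has a counterpart for FA, in which a bound on the output layer is passed down through all the layers.

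\subsection{Related Work}

Most rigorous work on FA treats linear networks. \citet{lillicrap} proved convergence with one hidden layer and zero initialization. \citet{baldi} and \citet{girotti} treated other initializations and deeper linear networks, and \citet{garg} studied low-rank matrix factorization.

For nonlinear networks, \citet{song} proved convergence with one wide hidden layer in the kernel regime. \citet{boopathy} studied related learning rules in that regime. \citet{refinetti} and \citet{bordelon} derived limiting equations for the dynamics. \citet{lechner} modified the architecture and the rule so that the updates agree in sign with the gradient. \citet{robertson} found a conservation law for the continuous-time FA flow, analogous to the balancedness law of \citet{du} for gradient flow. A discrete version of their law is one of our tools. Recent work documents failure modes of FA \citep{boeshertz} and of the direct variant of \citet{nokland}; see \citet{reddy}.

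Comparing a correlation with a norm goes back to the Perceptron convergence theorem \citep{novikoff}, which \citet{freund} extended to non-separable data. \citet{wu} proved convergence with arbitrary constant step sizes for logistic regression on separable data.

\section{Problem Description and Results}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms. Matrices carry the trace inner product. We put $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

\subsection{Problem Setup}
Fix a depth $L\ge2$ and widths $m_0=d,\ m_1,\dots,m_{L-1},\ m_L=1$. Let $\sigma(z)=\max(\alpha z,z)$ with $\alpha\in(0,1]$, and fix any value $\sigma'(0)\in[\alpha,1]$. The network with weights $W_l\in\R^{m_l\times m_{l-1}}$ computes
\[
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)\ \ (l<L),\qquad f=z_L .
\]
The feedback matrices $B_l\in\R^{m_l\times m_{l-1}}$, $2\le l\le L$, are fixed. With $D_l=\mathrm{diag}(\sigma'(z_l))$, the backward pass is
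\[
\delta_L=1,\qquad \delta_l=D_lB_{l+1}^\top\delta_{l+1}\quad(l<L).
\]
At step $t\ge0$ the algorithm receives a finite batch of examples $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. We write $\Avg_t$ for the average over this batch, with all quantities evaluated at the current weights. The FA update with step size $\eta>0$ is
\begin{equation}\label{eq:fa}
W_l^{(t+1)}=W_l^{(t)}+\eta\Avg_t\big[e\,y\,\delta_lh_{l-1}^\top\big],\qquad l=1,\dots,L,
\end{equation}
where $e=e(yf)\in[0,1]$ is the negative derivative of the loss. We consider the hinge loss, for which $e(z)=\mathbf 1(z<1)$, and the logistic loss, for which $e(z)=1/(1+\exp(z))$. We set $\Lambda_T=1$ for the hinge loss and $\Lambda_T=1+\log T$ for the logistic loss.

Following \citet{frei}, we measure progress by the surrogate error
\[
\calE_t:=\Avg_t[e].
\]
The fraction of the batch with $yf\le0$ is at most $2\calE_t$. We compare with the cumulative hinge loss of a unit vector $v\in\R^d$ at margin $\gamma\in(0,1]$,
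\[
\Xi_T:=\sum_{t<T}\Avg_t[\xi],\qquad \xi:=\big(1-y\ip vx/\gamma\big)_+ .
\]
The data have \emph{margin $\gamma$} if $\xi=0$ on all examples for some $v$. Finally, $\omega$ denotes any upper bound on $\max_l\|W_l^{(0)}\|_{\op}$.

Rescaling the feedback matrices is equivalent to changing the step size and the scale of the initialization (Appendix~\ref{app:scale}). Both are arbitrary in our results, so the normalization in the next definition loses no generality.

\begin{definition}[Feedback margin]\label{def:margin}
The feedback has \emph{margin $\rho>0$} if $\|B_l\|_{\op}\le1$ for all $l$, and there is a unit vector $u\in\R^{m_1}$ such that
\[
\ip{u}{D_1B_2^\top D_2B_3^\top\cdots D_{L-1}B_L^\top}\ge\rho
\]
for all diagonal matrices $D_1,\dots,D_{L-1}$ with diagonal entries in $[\alpha,1]$.
\end{definition}

\begin{example}\label{ex}
Assume $\|B_l\|_{\op}\le1$ for all $l$, and let $w=B_2^\top\cdots B_L^\top\neq0$. In each case below we take $u=w/\|w\|$.
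\begin{enumerate}
\item If $L=2$, every nonzero feedback vector has margin $\alpha\|w\|$.
\item If all $B_l$ are entrywise nonnegative, then $\delta_1\ge\alpha^{L-1}w$ entrywise, and the margin is $\alpha^{L-1}\|w\|$.
\item Suppose each $B_l^\top$ is an isometry and $(L-1)\theta<\pi/2$, where $\theta=\arcsin\frac{1-\alpha}{1+\alpha}$. Since $\|\frac2{1+\alpha}D_l-I\|_{\op}\le\sin\theta$, each $D_l$ turns a vector by at most $\theta$. The margin is $\alpha^{L-1}\cos((L-1)\theta)$.
\end{enumerate}
\end{example}

\subsection{Main Results}
Our first result is deterministic.

\begin{theorem}\label{thm:main}
Suppose the feedback has margin $\rho$, and let $P=\prod_{l=2}^L16\,(1\vee\|B_l\|_F)$. For every initialization, step size and sequence of batches, and all $T\ge1$, $v$ and $\gamma$,
\[
\sum_{t<T}\calE_t\le\frac{2\,\Xi_T}{\rho}\vee M_T,
\qquad\text{where}\quad
M_T:=\frac{128}{\gamma^2\rho^2}\Big(P^2+\frac{(1+\omega)P+\Lambda_T}{\eta}\Big).
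\]
\end{theorem}

The factor $\gamma^{-2}$ cannot be improved, since any deterministic online learner can be forced to err on each of $\lfloor\gamma^{-2}\rfloor$ orthonormal inputs. For one hidden layer and a unit feedback vector, $P=16$ and $\rho=\alpha$ at every width. Backpropagation satisfies no bound of this kind, because it never leaves the zero initialization.

\begin{corollary}[Separable data]\label{cor:sep}
In the setting of Theorem~\ref{thm:main}, use the hinge loss and suppose the data have margin $\gamma$. With batch size one, FA makes at most $M_1$ updates, and hence at most $M_1$ mistakes, on any infinite sequence. Full-batch FA on $n$ examples reaches zero loss within $nM_1$ steps and stays there.
\end{corollary}
\begin{proof}
We have $\Xi_T=0$ and $M_T=M_1$ for all $T$. A batch of size $n$ with nonzero loss has $\calE_t\ge1/n$, and a batch with zero loss leaves the weights unchanged.
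\end{proof}

In particular, FA fits arbitrary labels on any linearly independent inputs. The next corollary makes no assumption on the labels.

\begin{corollary}[Adversarial label noise]\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let the batches be single i.i.d.\ examples. Put $\opt=\Prob(y\ip vx\le0)$ and $\phi(\gamma)=\Prob(|\ip vx|<\gamma)$. For $t$ uniform in $\{0,\dots,T-1\}$, the expected classification error of $W^{(t)}$ on a fresh example is at most
\[
\frac4\rho\Big[\phi(\gamma)+(1+\gamma^{-1})\opt\Big]+\frac{2M_T}{T}.
\]
\end{corollary}
\begin{proof}
The example at step $t$ is independent of $W^{(t)}$, so the expected error is at most $\frac2T\sum_{t<T}\E\calE_t$. Apply Theorem~\ref{thm:main} and use $\E\xi\le\phi(\gamma)+(1+\gamma^{-1})\opt$.
\end{proof}

We next treat the standard choice of feedback. We call step $t$ \emph{active} if $\calE_t\ne0$.

\begin{theorem}[Gaussian feedback]\label{thm:gauss}
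Let all entries of the feedback matrices be independent, with those of $B_l$ distributed as $N(0,1/(4m_{l-1}))$. Let $m=\min_{1\le l<L}m_l$. There are $C,c>0$, depending only on $\alpha$ and $L$, such that each of the following holds with probability at least $1-C\exp(-cm)$.
\begin{enumerate}
\item[(a)] If $m_l\ge Cm_{l+1}$ for $1\le l<L$, the feedback has margin $c$.
\item[(b)] Let $K\ge2$ be an integer with $m\ge CK^2\log K$. Suppose the batch size is one, and the initialization and examples are independent of the feedback. Then for every $T$ such that at most $K$ of the first $T$ steps are active, and all $v$ and $\gamma$,
\[
\sum_{t<T}\calE_t\le C\,\Xi_T\ \vee\ C\gamma^{-2\cdot3^{L-2}}\Big(1+\frac{\omega+\Lambda_T}{\eta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Wide networks]\label{cor:wide}
In the setting of Theorem~\ref{thm:gauss}(b), use the hinge loss and suppose the data have margin $\gamma$. If $K>C\gamma^{-2\cdot3^{L-2}}(1+(1+\omega)/\eta)$, then with probability at least $1-C\exp(-cm)$, FA makes fewer than $K$ updates on the whole infinite sequence.
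\end{corollary}
\begin{proof}
Otherwise, apply the theorem just after the $K$-th active step, when $\sum_{t<T}\calE_t=K$.
\end{proof}

The width required here does not depend on the dimension or on the number of examples. For a common hidden width $m\ge d$, initial entries distributed as $N(0,1/m)$ give $\omega=O(1)$ with high probability. With a constant step size this is the feature-learning scaling \citep{yang}. Smaller initializations, including zero, are also covered.

Our last theorem describes alignment.

\begin{theorem}[Alignment]\label{thm:align}
Suppose the feedback has margin $\rho$, the data have margin $\gamma$, and the loss is logistic. For every initialization and step size, as $t\to\infty$,
\[
\sum_{s<t}\calE_s=\Theta\big((\log t)^{1/(2^L-1)}\big),\qquad
\|W_l^{(t)}\|_F=\Theta\big((\log t)^{2^{l-1}/(2^L-1)}\big)\quad(1\le l\le L),
\]
with implied constants independent of $t$. Moreover, for $2\le l\le L$,
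\[
\liminf_{t\to\infty}\frac{\ip{B_l}{W_l^{(t)}}}{\|B_l\|_F\|W_l^{(t)}\|_F}\ \ge\ \Big(\frac{\gamma\rho}{\prod_{k=2}^L\|B_k\|_F}\Big)^{2^{l-1}}.
\]
\end{theorem}

For one hidden layer the lower bound is $(\alpha\gamma)^2$, for every width and every nonzero feedback vector.

\subsection{Comparisons with Related Work}
The closest result is Proposition 5.7 of \citet{robertson}. It proves convergence of the FA flow for one hidden layer, on data that are orthogonally separable or nearly orthogonal. The output weights must start equal to the feedback weights, all equal to one. Already for $L=2$, Corollary~\ref{cor:sep} allows all linearly separable data, all nonzero feedback, all initializations and all step sizes. Their alignment bound for FA is $m_{L-1}^{-1/2}$, applies to the last layer, and again assumes an aligned start. Theorem~\ref{thm:align} applies to every layer and allows an anti-aligned start.

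\citet{song} treat one hidden layer with a smooth bounded activation and the squared loss, at a width of order at least $n^4$ for $n$ examples. Their theorem covers nonlinear targets, so it is not contained in ours. In their regime the weights barely move and do not align. They obtain alignment for linear networks by adding a ridge penalty. Theorem~\ref{thm:align} gives alignment in their sense for deep nonlinear networks, with no penalty.

For bounded inputs, Corollary~\ref{cor:noise} has the same dependence on $\phi(\gamma)$ and $\opt$ as the bound of \citet{frei} for SGD on a single hidden layer. For example, it gives error $O(\sqrt{\opt})$ when $\phi(\gamma)=O(\gamma)$.

\section{Proof of the Main Results}
Let
\[
S_t:=\eta\sum_{s<t}\calE_s,\qquad \Delta_l^{(t)}:=W_l^{(t)}-W_l^{(0)},\qquad Q_l(t):=\sum_{s<t}\|W_l^{(s+1)}-W_l^{(s)}\|_F^2 .
\]
The plan is as follows. The first layer grows at least linearly in $S_t$. Each later layer grows at least like the square of the one below it. The squared norm of the last layer, however, gains only $O(\Lambda_tS_t)$ from the first-order terms of the updates. These statements are incompatible when $S_t$ is large. The second-order terms $Q_l$ are of lower order in $S_t$, which is why any step size works.

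We begin with the correlation argument of \citet{brutzkus} and \citet{frei}.

\begin{lemma}\label{lem:corr}
Let $u$ be a unit vector with $\rho\le\ip u{\delta_1}\le1$ on every example of every active step before $T$, where $\rho>0$. Then $\|\Delta_1^{(T)}\|_F\ge\gamma(\rho S_T-\eta\,\Xi_T)$.
\end{lemma}
\begin{proof}
Since $y\ip vx\ge\gamma(1-\xi)$ and $e\in[0,1]$,
\[
\ip{uv^\top}{e\,y\,\delta_1x^\top}=e\ip u{\delta_1}\,y\ip vx\ge\gamma(\rho e-\xi).
\]
Sum over the updates and use $\|uv^\top\|_F=1$.
\end{proof}

The next lemma uses homogeneity. For $l<L$ it is the discrete form of the conservation law of \citet{robertson}.

\begin{lemma}\label{lem:cons}
Put $\Gamma_l(t)=\ip{B_{l+1}}{\Delta_{l+1}^{(t)}}$ for $l<L$, and $\Gamma_L(t)=\eta\sum_{s<t}\Avg_s[e\,yf]$. Then
\begin{equation}\label{eq:cons}
\|W_l^{(t)}\|_F^2=\|W_l^{(0)}\|_F^2+2\Gamma_l(t)+Q_l(t),\qquad 1\le l\le L.
\end{equation}
If $t\le T$ and $S_T\ge\eta$, then $\Gamma_L(t)\le\Lambda_TS_T$.
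\end{lemma}
\begin{proof}
For $l<L$ we have $D_lz_l=h_l$, so
\[
\ip{W_l}{\delta_lh_{l-1}^\top}=\ip{\delta_l}{z_l}=\ip{B_{l+1}^\top\delta_{l+1}}{h_l}=\ip{B_{l+1}}{\delta_{l+1}h_l^\top}.
\]
For $l=L$ the left side equals $f$. Expanding the squared norm of \eqref{eq:fa} and summing gives \eqref{eq:cons}.

For the hinge loss, $z\,e(z)\le e(z)$, so $\Gamma_L(t)\le S_T$. For the logistic loss,
\[
(z-\log T)\,e(z)\le(z-\log T)_+\exp(-z)\le1/T,
\]
so $\Gamma_L(t)\le S_T\log T+\eta\le\Lambda_TS_T$.
\end{proof}

In \eqref{eq:cons}, the term $\Gamma_l$ involves the layer above $l$, while $Q_l$ involves all the layers below it. We therefore control all layers together, using a one-parameter family of radii. Fix $T$ and write $S=S_T$. Given $\kappa\in(0,\frac12]$ and $\beta_2,\dots,\beta_L\ge1$, define
\[
P_1=1,\qquad P_{l+1}=16\beta_{l+1}P_l,\qquad a_l=P_l/\kappa,
\]
and, for $r>0$,
\[
R_1=r,\qquad R_{l+1}=\frac{R_l^2}{8\beta_{l+1}},\qquad H_{l-1}=\frac{P_lR_l}{r}.
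\]
Call $r$ \emph{admissible} if
\[
r\ge32(1+\omega)a_L,\qquad S\le r/\kappa,\qquad \|\Delta_l^{(t)}\|_F\le R_l\ \text{ for all }l\le L,\ t\le T.
\]

\begin{lemma}\label{lem:env}
If $r$ is admissible, then for all $l\le L$ and at all steps up to $T$,
\[
R_l\ge r,\qquad \omega\le\frac{R_l}{32a_l},\qquad\|h_{l-1}\|\le H_{l-1},\qquad SH_{l-1}\le a_lR_l .
\]
\end{lemma}
\begin{proof}
We have $r\ge P_L\ge8\beta_k$ for all $k$, so $R_{l+1}\ge R_l\ge r$ by induction. The second and fourth claims now follow from the definitions. For the third, $\|h_0\|\le1=H_0$ and $\|W_l^{(t)}\|_{\op}\le\omega+R_l\le2R_l$. Hence, for $l<L$, induction gives
\[
\|h_l\|\le2R_lH_{l-1}=2P_lR_l^2/r=P_{l+1}R_{l+1}/r=H_l.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:boot}
Suppose that
\begin{enumerate}
\item[(i)] $\|\delta_l\|\le1$ for all $l$, on every example of every active step before $T$;
\item[(ii)] $\|\Delta_1^{(T)}\|_F\ge\kappa S$;
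\item[(iii)] for every admissible $r$, we have $\Gamma_l(t)\le R_l^2/4$ for all $l<L$ and $t\le T$.
\end{enumerate}
Then $S\le32\kappa^{-2}\big(\eta P_L^2+(1+\omega)P_L+\Lambda_T\big)$.
\end{lemma}
\begin{proof}
Suppose the conclusion fails. In particular $S\ge\eta$. Each $R_l$ is a positive multiple of a positive power of $r$. So there is a least $r$ with $\|\Delta_l^{(t)}\|_F\le R_l$ for all $l\le L$ and $t\le T$. By (ii),
\begin{equation}\label{eq:rlarge}
r\ge\kappa S>32\kappa^{-1}\big(\eta P_L^2+(1+\omega)P_L+\Lambda_T\big),
\end{equation}
so this $r$ is admissible. By minimality, $\|\Delta_l^{(t)}\|_F=R_l$ for some $l$ and $t\le T$. For this pair, \eqref{eq:cons} reads
\[
R_l^2=-2\ip{W_l^{(0)}}{\Delta_l^{(t)}}+Q_l(t)+2\Gamma_l(t).
\]
We bound the three terms using Lemma~\ref{lem:env} and \eqref{eq:rlarge}. Since $|\delta_l^\top W_l^{(0)}h_{l-1}|\le\omega H_{l-1}$ on active steps, the first term is at most
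\[
2\omega SH_{l-1}\le2\omega a_lR_l\le R_l^2/16 .
\]
Step $s$ moves $W_l$ by at most $\eta\calE_sH_{l-1}$ in Frobenius norm, and $\calE_s\le1$. Thus
\[
Q_l(t)\le\eta SH_{l-1}^2\le\frac{\eta P_l^2}{\kappa r}R_l^2\le R_l^2/32 .
\]
If $l<L$, the third term is at most $R_l^2/2$ by (iii). If $l=L$, Lemma~\ref{lem:cons} bounds it by $2\Lambda_Tr/\kappa\le r^2/16\le R_L^2/16$. In both cases the three terms sum to less than $R_l^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Definition~\ref{def:margin} gives $\|\delta_l\|\le1$ and $\rho\le\ip u{\delta_1}\le1$. We may assume $S/\eta>2\Xi_T/\rho$. Lemma~\ref{lem:corr} then gives condition (ii) of Lemma~\ref{lem:boot} with $\kappa=\gamma\rho/2$. Take $\beta_l=1\vee\|B_l\|_F$, so that $P_L=P$. For admissible $r$, Cauchy--Schwarz gives $\Gamma_l(t)\le\beta_{l+1}R_{l+1}=R_l^2/8$, which implies (iii). Lemma~\ref{lem:boot} yields $S/\eta\le M_T$.
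\end{proof}

We turn to Gaussian feedback. The properties we need are collected in the next lemma, which is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $A\in\R^{n\times k}$ have independent $N(0,1/(4n))$ entries.
\begin{enumerate}
\item[(i)] If $n\ge4k$, then $\|A\|_{\op}\le1$ with probability at least $1-\exp(-n/8)$.
\item[(ii)] Let $\rho\in(0,1]$, $p=\Prob(N(0,1)\ge4/(\alpha\rho))$ and $\psi(\rho)=\sqrt{p/8}$. There is a unit vector $u'\in\R^n$, depending only on $\alpha$, $\rho$ and the first column of $A$, with the following property. If $n\ge2k/p$, then with probability at least $1-2\exp(-pn/8)$,
\[
\ip{u'}{DA\zeta}\ge\psi(\rho)
\]
for all diagonal $D$ with diagonal entries in $[\alpha,1]$ and all $\zeta$ with $\|\zeta\|\le1$ and first coordinate at least $\rho$.
\item[(iii)] If $n\ge C_0k^2\log(2k)$ for an absolute constant $C_0$, then with probability at least $1-2\exp(-n/8)$,
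\[
\sum_s\ip{A\zeta_s}{\sigma(Ux_s)}\le2\,\|U\|_F\,\Big\|\sum_s\zeta_s\zeta_s^\top\Big\|_{\op}^{1/2}\Big(\sum_s\|x_s\|^2\Big)^{1/2}
\]
simultaneously for all $d'$, all $U\in\R^{n\times d'}$, and all families of at most $k$ pairs $(\zeta_s,x_s)\in\R^k\times\R^{d'}$.
\end{enumerate}
\end{lemma}

Put $\rho_L=1$ and $\rho_{l-1}=\psi(\rho_l)$. These numbers depend only on $\alpha$ and $L$. Put $u_L=1$, and let $u_{l-1}$ be the vector $u'$ that Lemma~\ref{lem:gauss}(ii) associates with $\rho_l$ and the column $B_l^\top u_l$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
The vector $u_l$ depends only on $B_{l+1},\dots,B_L$. Complete it to an orthogonal matrix $O_l$ with first column $u_l$, independent of $B_l$. Then $B_l^\top O_l$ has the law in Lemma~\ref{lem:gauss}, with $n=m_{l-1}$ and $k=m_l$. For $C$ large enough, parts (i) and (ii) hold for all $l$ with the stated probability. On this event $\|B_l\|_{\op}\le1$. Downward induction gives $\|\delta_l\|\le1$ and $\ip{u_l}{\delta_l}\ge\rho_l$ for every choice of the diagonal matrices. So the feedback has margin $\rho_1$.
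\end{proof}

Part (b) has two additional difficulties. The feedback need not have a margin, and $\|B_l\|_F$ can grow with the width. We handle the first by observing that the algorithm sees $B_l^\top$ only on a subspace of dimension at most $K+1$. We handle the second by replacing the Cauchy--Schwarz bound on $\Gamma_l$ with one that depends on neither the width nor $K$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
\emph{Step 1: reduction to thin Gaussian matrices.} We use the standard Gaussian conditioning argument; see \citet{bolthausen}. Condition on the initialization and the examples. Stop the algorithm after its $K$-th active step, if there is one. Inactive steps need no backward pass.

We reveal the feedback through queries of the form $w\mapsto B_l^\top w$. First query $u_L,\dots,u_2$, in this order. Then, at each active step, query $\delta_L,\dots,\delta_2$. Each matrix receives at most $k=K+1$ queries. Whether another query occurs, and what it is, are determined by the earlier answers.

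Apply Gram--Schmidt to the queries made to $B_l$, skipping dependent ones. This gives an orthonormal basis $q_{l,1}=u_l,\ q_{l,2},\dots$ of their span $\calV_l$. Given the earlier answers, the restriction of $B_l^\top$ to the orthogonal complement of its earlier queries is a fresh Gaussian matrix. Hence each new vector $B_l^\top q_{l,i}$ has conditional law $N(0,I/(4m_{l-1}))$. List these vectors as columns, and pad with independent Gaussian columns of the same law, to get $A_l\in\R^{m_{l-1}\times k}$. Then $A_l$ has the law in Lemma~\ref{lem:gauss}. If $w\in\calV_l$ has coordinate vector $\zeta$, padded with zeros, then $B_l^\top w=A_l\zeta$. The first coordinate of $\zeta$ is $\ip{u_l}w$.

For $C$ large enough, all three conclusions of Lemma~\ref{lem:gauss} hold for every $A_l$, with $\rho=\rho_l$, with the stated probability. We work on this event. By part (i),
\begin{equation}\label{eq:contract}
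\|B_l^\top w\|\le\|w\|\qquad\text{for all }w\in\calV_l .
\end{equation}
By \eqref{eq:contract}, part (ii) and downward induction, $\|\delta_l\|\le1$ and $\ip{u_l}{\delta_l}\ge\rho_l$ at every active step. Fix $T$, $v$ and $\gamma$ as in the theorem. We may assume $S/\eta>2\Xi_T/\rho_1$. By Lemma~\ref{lem:corr}, conditions (i) and (ii) of Lemma~\ref{lem:boot} then hold with $\kappa=\gamma\rho_1/2$.

\emph{Step 2: condition (iii).} Define recursively
\[
\beta_{l+1}=\lceil192a_l^2\rceil\quad(1\le l\le L-2),\qquad\beta_L=1 .
\]
Let $r$ be admissible and $t\le T$. Since $\calV_L=\R$, \eqref{eq:contract} gives $\|B_L\|_F\le1$. Hence $\Gamma_{L-1}(t)\le R_L=R_{L-1}^2/8$.

Now fix $l\le L-2$. Abbreviate $B=B_{l+1}$, $\beta=\beta_{l+1}$, $a=a_l\ge2$, $R=R_l$ and $H=H_{l-1}$. Sums over $s$ run over the active steps before $t$. At step $s$, let $\lambda_s=\eta\calE_s$, let $y_s$ be the label, and let $w_s$ and $\bar h_s$ be the values of $\delta_{l+1}$ and $h_{l-1}$. Then
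\[
\Delta_{l+1}^{(t)}=\sum_s\lambda_sy_s\,w_s\,\sigma(W_l^{(s)}\bar h_s)^\top .
\]
The matrix $\sum_s\lambda_sw_sw_s^\top$ has trace at most $S$. Let $\Pi$ be the projection onto its eigenspaces with eigenvalue greater than $S/\beta^2$. Then $\Pi$ has rank at most $\beta^2$, and its range lies in $\calV_{l+1}$. By \eqref{eq:contract}, $\|\Pi B\|_F\le\beta$, so
\begin{equation}\label{eq:top}
\ip{B}{\Pi\Delta_{l+1}^{(t)}}\le\beta R_{l+1}=R^2/8 .
\end{equation}
Put $w_s'=(I-\Pi)w_s\in\calV_{l+1}$. Then $\|w_s'\|\le1$ and $\|\sum_s\lambda_sw_s'w_s'^\top\|_{\op}\le S/\beta^2$. The remaining part of $\Gamma_l(t)$ is
\begin{equation}\label{eq:rest}
\sum_s\lambda_sy_s\ip{B^\top w_s'}{\sigma(W_l^{(s)}\bar h_s)} .
\end{equation}

Split the active steps into consecutive blocks. Start a new block whenever $W_l^{(s)}$ is at Frobenius distance more than $R/(32a)$ from its value at the start of the current block. The path of $W_l$ has length at most $SH\le aR$. So the number of blocks satisfies $N\le1+32a^2\le36a^2$.

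Let $U_i$ be the value of $\Delta_l$ at the start of block $i$, so that $\|U_i\|_F\le R$. For $s$ in block $i$, Lemma~\ref{lem:env} gives
\[
\|W_l^{(s)}-U_i\|_{\op}\le\frac R{32a}+\omega\le\frac R{16a}.
\]
Since $\sigma$ is $1$-Lipschitz and $\|B^\top w_s'\|\le1$, replacing each $W_l^{(s)}$ by its $U_i$ changes \eqref{eq:rest} by at most $SH\cdot R/(16a)\le R^2/16$.

Let $S^{[i]}$ be the sum of $\lambda_s$ over block $i$. Apply Lemma~\ref{lem:gauss}(iii) to this block, with $U=U_i$, with $\zeta_s$ the coordinate vector of $\sqrt{\lambda_s}\,y_sw_s'$, and with $x_s=\sqrt{\lambda_s}\,\bar h_s$. By positive homogeneity of $\sigma$, the block contributes at most $2R(\sqrt S/\beta)\sqrt{S^{[i]}}H$ after the replacement. Since $\sum_i\sqrt{S^{[i]}}\le\sqrt{NS}$, the blocks together contribute at most
\[
\frac{2RSH\sqrt N}{\beta}\le\frac{12a^2R^2}{\beta}\le\frac{R^2}{16}.
\]
Adding the replacement error and \eqref{eq:top} gives $\Gamma_l(t)\le R^2/4$.

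\emph{Step 3: conclusion.} Lemma~\ref{lem:boot} gives $S/\eta\le32a_L^2\big(1+(1+\omega+\Lambda_T)/\eta\big)$. We have $a_1=2/(\gamma\rho_1)$, $a_{l+1}\le16\cdot193\,a_l^3$ for $l\le L-2$, and $a_L=16a_{L-1}$. Hence $a_L$ is at most $\gamma^{-3^{L-2}}$ times a constant depending only on $\alpha$ and $L$. Since $\Lambda_T\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Constants in this proof may depend on everything except $t$. By \eqref{eq:fa} and induction on $l$, we have $\|W_l^{(t)}\|_F=O((1+S_t)^{2^{l-1}})$. So $|f|\le C(1+S_t)^{2^L-1}$ at all steps up to $t$. Since $e(z)\ge\exp(-|z|)/2$,
\[
S_t\ge\tfrac12\eta t\exp\big(-C(1+S_t)^{2^L-1}\big).
\]
Thus $S_t=\Omega((\log t)^{1/(2^L-1)})$, and in particular $S_t\to\infty$. The same norm bounds give $Q_l(t)=O(S_t^{2^l-1})$.

Let $b_l=\|B_l\|_F>0$. Define
\[
\mu_1=b_2\cdots b_L,\qquad\nu_1=\gamma\rho,\qquad\mu_{l+1}=\frac{\mu_l^2}{2b_{l+1}},\qquad\nu_{l+1}=\frac{\nu_l^2}{2b_{l+1}}.
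\]
By induction, $2^{l-1}\mu_l=b_{l+1}\cdots b_L\,\mu_1\cdots\mu_{l-1}$. We claim that
\begin{equation}\label{eq:sandwich}
(\nu_l-o(1))S_t^{2^{l-1}}\le\|W_l^{(t)}\|_F\le(\mu_l+o(1))S_t^{2^{l-1}} .
\end{equation}
Assume the upper bound for the layers below $l$. Since $\|\delta_l\|\le b_{l+1}\cdots b_L$, as $s\to\infty$,
\[
\|W_l^{(s+1)}-W_l^{(s)}\|_F\le(S_{s+1}-S_s)\big(2^{l-1}\mu_l+o(1)\big)S_s^{2^{l-1}-1}.
\]
A left Riemann sum of a nondecreasing function is at most its integral, so summing gives the upper bound for layer $l$.

The lower bound for $l=1$ follows from Lemma~\ref{lem:corr}. If it holds for some $l<L$, then \eqref{eq:cons} gives
\begin{equation}\label{eq:innerlb}
\frac{\ip{B_{l+1}}{W_{l+1}^{(t)}}}{b_{l+1}}=\frac{\|W_l^{(t)}\|_F^2+O(S_t^{2^l-1})}{2b_{l+1}}\ge(\nu_{l+1}-o(1))S_t^{2^l}.
\end{equation}
Cauchy--Schwarz then gives the lower bound for $l+1$. This proves \eqref{eq:sandwich}.

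By \eqref{eq:innerlb} and \eqref{eq:sandwich}, the lower limit of the cosine in layer $l\ge2$ is at least $\nu_l/\mu_l=(\nu_1/\mu_1)^{2^{l-1}}$. Finally, Lemma~\ref{lem:cons} for $l=L$ gives
\[
(\nu_L^2-o(1))S_t^{2^L}\le2(1+\log t)S_t .
\]
So $S_t=O((\log t)^{1/(2^L-1)})$, and \eqref{eq:sandwich} gives the growth rates of the weights.
\end{proof}

\section{A Counterexample}
Theorem~\ref{thm:gauss}(a) gives convergence from every initialization when the widths taper. With the opposite shape this conclusion fails, however wide the network is.

\begin{proposition}\label{prop:bad}
Let $L=3$, $\alpha<1$, $d=m_1+1$ and $m_2\ge500\,m_1/(1-\alpha)^2$. Let the feedback be Gaussian as in Theorem~\ref{thm:gauss}. With probability at least $1-3\exp(-c_0(1-\alpha)^2m_2)$, for an absolute constant $c_0>0$, there are a finite linearly separable data set and an initialization with the following properties. All hidden preactivations are nonzero, the output is zero on every example, and full-batch FA never moves.
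\end{proposition}
\begin{proof}
The statement is unaffected by scaling the feedback, so take its entries to be standard Gaussian. Write $b=B_3^\top$, let $g_j$ be the rows of $B_2$, and put
\[
\Phi(h)=\sum_{j\le m_2}\sigma(b_j\ip{g_j}h).
\]
We first show that $\Phi(h)>0$ for all $h\ne0$. Condition on $b$. For unit $h$, we have $\E\Phi(h)=(1-\alpha)\|b\|_1/\sqrt{2\pi}$. Symmetrization and the contraction inequality \citep{ledoux} give
\[
\E\sup_{\|h\|=1}\big(\E\Phi(h)-\Phi(h)\big)\le2\,\E\Big\|\sum_jb_jg_j\Big\|\le2\|b\|\sqrt{m_1}.
\]
The supremum is $\|b\|$-Lipschitz in $B_2$. By Gaussian concentration, it exceeds its mean by more than $(1-\alpha)\|b\|\sqrt{m_2}/10$ with probability at most $\exp(-(1-\alpha)^2m_2/200)$. Concentration of $\|b\|_1$ and $\|b\|$ gives $\|b\|_1\ge\|b\|\sqrt{m_2}/2$ with probability at least $1-2\exp(-c_0m_2)$. Since $\frac1{2\sqrt{2\pi}}>\frac1{10}+\frac2{\sqrt{500}}$, positivity of $\Phi$ holds with the stated probability.

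Set $W_2=\mathrm{diag}(b)B_2$. Let $\delta_1(z)$ be the backward signal when the first preactivation is $z$. For $z\ne0$,
\begin{equation}\label{eq:outward}
\ip z{\delta_1(z)}=\ip{B_2\sigma(z)}{D_2b}=\Phi(\sigma(z))>0 .
\end{equation}
Let $Z$ be the set of $z$ such that neither $z$ nor $W_2\sigma(z)$ has a zero coordinate. It is dense, because $\sigma$ is a homeomorphism and the rows of $W_2$ are almost surely nonzero. The set $\{\delta_1(z):z\in Z\}$ is finite. If its convex hull missed the origin, a nonempty open set of vectors would have negative inner product with all of its elements. One such vector would lie in $Z$, contradicting \eqref{eq:outward}. Hence $\sum_ip_i\delta_1(z^i)=0$ for finitely many $z^i\in Z$ and $p_i>0$.

Take the inputs $\tau(z^i,\pm p_i)$ with labels $\pm1$, where $\tau>0$ makes all norms at most one. The last coordinate separates them. Set $W_1=[\,I\ \ 0\,]$ and $W_3=0$, so that $e=e(0)$ on all examples. The two examples with index $i$ have the same hidden activities and opposite labels. Their contributions to the updates of $W_2$ and $W_3$ therefore cancel. The update of $W_1$ vanishes outside its last column, and that column is a multiple of $\sum_ip_i\delta_1(z^i)=0$.
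\end{proof}

\section{Discussion}
We have shown that feedback alignment learns halfspaces with leaky ReLU networks of any depth. The proof never shows that an update decreases the loss, and it does not use agreement between the FA update and the gradient. Persistent error makes the first layer grow, and this growth forces each later layer to grow in the direction of its feedback matrix. The same mechanism yields both the error bound and the alignment.

Several limitations remain. The benchmark is a linear classifier, the output is scalar, and the slope $\alpha$ must be positive. For the logistic loss we bound the average error over the iterates, not that of the last one. The constants in Theorem~\ref{thm:gauss} come from iterating $\psi$, so they grow like a tower of exponentials in $L$. That theorem therefore says little about networks of practical size, although Theorem~\ref{thm:main} has explicit constants for the feedback in Example~\ref{ex}. For deep networks with Gaussian feedback, our alignment theorem covers only tapering widths. It would be interesting to extend it to equal widths, and to find the true dependence on depth.

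\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We use three standard facts; see \citet{ledoux} and \citet{vershynin}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by more than $s$ with probability at most $\exp(-s^2/2)$.
\item An $n\times k$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt k$.
\item (Sudakov--Fernique.) If the increments of one centered Gaussian process have variances at most those of another, its expected supremum is at most that of the other.
\end{itemize}
Let $G=2\sqrt n\,A$, with rows $g_1,\dots,g_n$. Part (i) follows from the first two facts with $s=\sqrt n/2$.

\paragraph{Part (ii).}
Let $J=\{j:G_{j1}\ge4/(\alpha\rho)\}$ and $u'=\mathbf 1_J/\sqrt{|J|}$. If $J$ is empty, let $u'$ be a fixed unit vector. By the Chernoff bound, $|J|\ge pn/2\ge k$ with probability at least $1-\exp(-pn/8)$. Condition on a first column for which this holds.

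Let $G'$ consist of the rows in $J$ and the columns $2,\dots,k$ of $G$. It is standard Gaussian, so $\|G'\|_{\op}\le3\sqrt{|J|}$ with probability at least $1-\exp(-|J|/2)$. In that case, for all $D$ and $\zeta$ as in the statement,
\[
\ip{u'}{DG\zeta}\ge\frac1{\sqrt{|J|}}\sum_{j\in J}\alpha\rho\,G_{j1}-\|G'\|_{\op}\ge\sqrt{|J|}\ge\sqrt{pn/2}.
\]
Dividing by $2\sqrt n$ gives the claim.

\paragraph{Part (iii).}
Let $Y$ and $X$ be the matrices with rows $\zeta_s$ and $x_s$. Projecting the rows of $U$ onto the span of the $x_s$ does not change the left side and does not increase $\|U\|_F$. After choosing coordinates and padding with zeros, we may thus assume $X,Y\in\R^{k\times k}$ and $U\in\R^{n\times k}$. By homogeneity it suffices to bound the left side by $2\|U\|_F$ whenever $\|Y\|_{\op}\le1$ and $\|X\|_F\le1$.

Define
\[
F_{Y,X}(g)=\sup_{\|w\|\le1}\ip{Yg}{\sigma(Xw)}\ge0,\qquad \Psi(Y,X)=\Big(\sum_{j\le n}F_{Y,X}(g_j)^2\Big)^{1/2}.
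\]
If $U_j$ denotes the $j$-th row of $U$, then
\[
\sum_s\ip{G\zeta_s}{\sigma(Ux_s)}=\sum_j\ip{Yg_j}{\sigma(XU_j)}\le\sum_j\|U_j\|F_{Y,X}(g_j)\le\|U\|_F\Psi(Y,X).
\]
It remains to show that $\Psi\le4\sqrt n$ uniformly.

Fix $Y$ and $X$. We have $\|Y^\top(\sigma(Xw)-\sigma(Xw'))\|\le\|X(w-w')\|$, so Sudakov--Fernique gives $\E F_{Y,X}(g)\le\E\|X^\top g\|\le1$. The function $F_{Y,X}$ is $1$-Lipschitz, so $\E F_{Y,X}(g)^2\le2$ and $\E\Psi(Y,X)\le\sqrt{2n}$. Also $\Psi(Y,X)$ is $1$-Lipschitz in $G$. Hence $\Prob(\Psi(Y,X)>3\sqrt n)\le\exp(-n)$.

Let $\varepsilon=1/(4\sqrt k)$. The operator-norm and Frobenius-norm unit balls of $\R^{k\times k}$ have $\varepsilon$-nets, in their own norms, of size at most $(3/\varepsilon)^{k^2}$ each. For $C_0$ large enough, $\Psi\le3\sqrt n$ at all pairs of net points, except with probability $(12\sqrt k)^{2k^2}\exp(-n)\le\exp(-n/8)$. Finally,
\[
|F_{Y,X}(g)-F_{Y',X'}(g)|\le\|g\|\big(\|Y-Y'\|_{\op}+\|X-X'\|_F\big).
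\]
On the event in part (i) we have $\|G\|_F\le2\sqrt{nk}$. So moving to the nearest pair of net points changes $\Psi$ by at most $2\varepsilon\|G\|_F\le\sqrt n$. \qed

\section{Rescaling the Feedback}\label{app:scale}
Suppose $B_l=c_l\tilde B_l$ with $c_l>0$. For $\theta>0$, define recursively $s_l=\theta\,c_{l+1}\cdots c_L\,s_1\cdots s_{l-1}$. The product $s_1\cdots s_L$ is a positive multiple of $\theta^{2^L-1}$, so we can choose $\theta$ to make it equal to one. Put $\tilde W_l=W_l/s_l$. By homogeneity,
\[
h_l=s_1\cdots s_l\,\tilde h_l,\qquad\delta_l=c_{l+1}\cdots c_L\,\tilde\delta_l,\qquad f=\tilde f .
\]
Dividing \eqref{eq:fa} by $s_l$ shows that $\tilde W$ follows FA with feedback $\tilde B$ and step size $\eta/\theta$. The two runs have the same outputs and the same alignment angles at every step.

\end{document}
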